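# Threshold for persistent firing in a weakly noisy theta-neuron with delayed pulse feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether delay-induced stochastic bursting leaves a nonzero firing rate when the noise vanishes. The model is an excitable theta-neuron in quadratic integrate-and-fire form, with white noise and delayed δ-kicks of amplitude $\epsilon$; the noise intensity tends to zero at fixed delay. We prove that the onset $\epsilon_c$ of stable periodic spiking is not the relevant threshold. The stationary rate is exponentially small up to a larger amplitude $\epsilon_*$ and is bounded away from zero beyond it, and $\epsilon_*/\epsilon_c\to\sqrt3$ for long delays. The leader–follower formula for the rate is asymptotically exact below $\epsilon_*$ and fails above it. If the long-delay limit is taken after the weak-noise limit, the rate sets in as $2/\ln[1/(\epsilon-\epsilon_*)]$ in natural time units.

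## I. Introduction

Delayed feedback allows an excitable element to store spikes, and noise can both create and erase them. Without noise, periodic trains with different numbers of spikes in the delay loop coexist, as has been observed in lasers [1] and derived explicitly for the theta-neuron [2]. Noise-induced switching of such trains was investigated in Ref. [3], and hopping between the modes of delayed oscillators in Refs. [4,5]. Related noise-induced transitions between rest and firing are known in other neuron models [6–8].

Zheng and Pikovsky [9] described a noisy theta-neuron with delayed feedback by a point process, which they later extended to networks [10]. Spontaneous spikes (leaders) appear at a rate $\lambda$, each spike has a follower with probability $p$, and different bursts are independent. The firing rate is then

$$\mu=\frac{\lambda}{1-p}.\tag{1}$$

Above the amplitude $\epsilon_c$ at which the deterministic neuron sustains spiking, both $\lambda$ and $1-p$ vanish with the noise. Thus Eq. (1) raises a question that, to our knowledge, has not been addressed: does a weakly noisy neuron with supercritical feedback mostly fire or mostly rest, and if it fires, how fast?

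Here we answer this question for δ-shaped feedback. Comparing activation barriers is the standard principle of weak-noise theory [11]. The difficulty is that the loop can hold arbitrarily many interacting spikes, so that noise may destroy a spike by pushing it toward its neighbor over many round trips. We control all such collective paths with an explicit weighted count of the stored spikes. Independence of the bursts is not assumed.

Section II introduces the model, and Section III represents it as a Markov chain. In Section IV we estimate the probability to lose a follower and locate the threshold (Theorem 1). Section V determines the density of spikes above it (Theorem 2). Section VI discusses the scope of the results.

## II. Model formulation

We combine two variants of the theta-neuron [12] discussed in Ref. [9], multiplicative forcing and narrow pulses. In $\dot\theta=a+\cos\theta+(1-\cos\theta)\mathcal I(t)$ with $|a|<1$, put $x=-\sqrt{(1+a)/(1-a)}\cot(\theta/2)$ and measure time in units of $2/\sqrt{1-a^2}$. With noise and delayed kicks as the input, this gives

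$$\dot x=x^2-1+\epsilon\sum_j\delta(t-t_j-\tau)+\sqrt D\,\xi(t),\qquad\langle\xi(t)\xi(t')\rangle=2\delta(t-t').\tag{2}$$

Here $\epsilon,\tau>0$. At the spike times $t_j$, the variable $x$ reaches $+\infty$ and restarts from $-\infty$. The neuron is initially at rest, with no earlier spikes.

### A. Deterministic case

After a spike at $t=0$ the free solution is $x=-\coth t$, and from $x=\coth v$ the neuron fires after time $v$. Hence a kick at time $u$ produces a spike at time $u+v$ exactly when

$$b(u,v):=\epsilon-\coth u-\coth v$$

vanishes. A single spike regenerates itself if $\epsilon>\epsilon_c=1+\coth\tau$. Periodic trains with $N$ spikes in the loop and period $T$ satisfy

$$b(u,v)=0,\qquad T=u+v,\qquad\tau=u+(N-1)T.\tag{3}$$

For $\epsilon>2$ define $s$ by $\coth s=\epsilon/2$; then $\min(u,v)\le s\le\max(u,v)$. Trains with $u\ge v$ are stable [2], so about $\tau/2s$ stable trains coexist for long delays.

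### B. Noisy case

Let $B(t)=\sqrt D\int_0^t\xi$. A path $B$ with derivative $f$, which we call an *input*, has the action

$$I=\frac14\int f^2\,dt,$$

and paths that are not absolutely continuous have $I=\infty$. We use Schilder's theorem [11]: on a bounded time interval, as $D\to0$, a closed set of paths has probability at most $\exp[-(\inf I-o(1))/D]$, and an open set has probability at least $\exp[-(\inf I+o(1))/D]$.

Without kicks, $f^2/4\ge(1-x^2)\dot x$, so a passage from $x=-1$ to $x=1$ requires $I\ge4/3$. The spontaneous rate has the Kramers form $\lambda=\exp[-(4/3+o(1))/D]$ [13].

Let $G(t)$ be the integral of noise and kicks since the last spike, and write $x=G+\tan\varphi$. Then

$$\dot\varphi=(\sin\varphi+G\cos\varphi)^2-\cos^2\varphi,$$

and a spike is a crossing of $\varphi=\pi/2$ with unit speed. The next spike time, valued in $(0,\infty]$, is therefore jointly continuous in $B$ and the kick times. By comparison of solutions, additional kicks can only advance it.

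## III. Bursting as a Markov chain

### A. Stationary regime

At each spike we list the waiting times of the pending kicks,

$$z=(u_1,\dots,u_N),\qquad0\le u_1\le\dots\le u_N=\tau.$$

The differences $u_i-u_{i-1}$ are the last $N-1$ interspike intervals. Suppose that the next interval has length $T$ and contains $K$ kicks. The new state is

$$z'=(u_{K+1}-T,\dots,u_N-T,\tau),\qquad N'=N+1-K.$$

We call this step a *gain* if $K=0$ and a *loss* if $K\ge2$. The only state with $N=1$ is $o=(\tau)$.

A *tie*, in which a kick coincides with a spike, has probability zero but can occur in a limit of trajectories. Such a kick has no effect, and we allow it to be counted either as received or as pending at time zero.

To see that the chain has a stationary regime, divide time into windows of length $\tau$. Let $Z_k$ be the number of spikes in the $k$th window and $R_k$ the oscillation of $B$ there. For an interval inside this window, $y=x-G$ obeys $\dot y\le(|y|+\epsilon K+R_k)^2$, which gives $T(\epsilon K+R_k)\ge2$. If there are $m$ such intervals, the Cauchy–Schwarz inequality yields $2m^2\le\tau(\epsilon Z_{k-1}+mR_k)$. Hence $Z_k\le c(1+R_k)+Z_{k-1}/2$, and

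$$Z_k+Z_{k-1}\le Y_k:=c'\Big(1+\sum_{i\ge0}2^{-i}R_{k-i}\Big),$$

with constants independent of $D$ and the noise extended to negative times.

The sequence $Y_k$ is stationary and ergodic, and $R_k/\sqrt D$ has Gaussian tails. For $D\le1$ and large $\bar N$, spikes with $N>\bar N$ therefore have upper density at most $\exp(-c''\bar N^2/D)$. The lower and upper densities of all spikes lie between $\lambda$ and $\langle Y_k\rangle/\tau$.

From any state with $N\le\bar N$, a strong negative input prevents firing until time $\tau$. So the next state is $o$ with probability bounded below, and $o$ is visited with positive frequency. The chain is thus positive recurrent, with an invariant law $\Pi$, and $\mu=1/\langle T\rangle$. The same estimates show that, for a suitable $\bar N$ and all small $D$,

$$\mu\le\text{const},\qquad\Pi(N>\bar N)\le e^{-12/D}.\tag{4}$$

### B. Balance of gains and losses

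Stationarity gives $\langle K\rangle=1$. A gain requires a spike within time $\tau$ without any kick, so

$$\Pi(K\ge2)\le\Pi(K=0)\le e^{-(4/3-o(1))/D}.\tag{5}$$

Define the *failure barrier* $W(u)$ as the infimum of the action for which a neuron that fires at time $0$, and is kicked once at time $u$, never fires again. It is nondecreasing in $u$, because restarting a failing path from $-\infty$ at a later time keeps it failing.

**Lemma 1.** *If $k\ge2$ and $W(\tau/k)<4/3$, then $\Pi(N\ge k)\to0$ as $D\to0$.*

*Proof.* Put $u=\tau/k$. If the first kick alone produces no spike in $[0,\tau]$, and $N\ge2$, the step is a loss. By continuity and compactness, this has probability at least $e^{-(W(u)+o(1))/D}$, uniformly for $u_1\le u$. Equation (5) then gives $\Pi(u_1\le u)\to0$, and also

$$\Pi(T\le u)\le\Pi(u_1\le u)+\Pi(K=0)\to0.$$

If $N\ge k$, then $u_1$ and the last $k-1$ intervals sum to at most $\tau$, so one of them is at most $u$. ∎

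## IV. Probability to lose a follower

### A. Bounds on the failure barrier

Let $V(y)=y^2+y^3/3$. Moving along the reversed flow $\dot x=1-x^2$ between $|x|=1$ and $|x|=1+y$ costs the action $V(y)$. Doing so after the kick gives

$$W(u)\le V\big([\epsilon-1-\coth u]_+\big).\tag{6}$$

For long $u$ it is cheaper to act before the kick as well. For $\epsilon>2$ and $u\ge s$, follow the free solution until time $(u+s)/2$, and the reversed flow afterwards. The kick then carries $x$ from $-\epsilon/2$ to $\epsilon/2$, and the action is $2V(\epsilon/2-1)-V(\coth\frac{u+s}2-1)$. Therefore

$$W(u)\le W_\infty-4e^{-2(u+s)},\qquad W_\infty:=2V(\epsilon/2-1)=\frac43-\epsilon+\frac{\epsilon^3}{12}.\tag{7}$$

The lower bound uses the classical relation between Riccati equations and Schrödinger operators, as in the theory of optimal fluctuations of random potentials [14]. We need it for any number of kicks.

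**Lemma 2.** *If kicks at $u_1,\dots,u_K$ and an input $f$ produce no spike in $(0,T)$, then the action on $[0,T]$ satisfies*

$$I\ge\sum_i2V\big([b(u_i,T-u_i)]_+/2\big).\tag{8}$$

*Proof.* For $\psi$ compactly supported in $(0,T)$, integrating $d(x\psi^2)/dt$ gives

$$\int(\dot\psi^2+\psi^2-f\psi^2)\,dt-\epsilon\sum_i\psi(u_i)^2=\int(\dot\psi+x\psi)^2dt\ge0.\tag{9}$$

Since $f^2/4\ge-f\psi^2-\psi^4$, we obtain

$$I\ge\epsilon\sum_i\psi(u_i)^2-\int(\dot\psi^2+\psi^2+\psi^4)\,dt.\tag{10}$$

By density, both inequalities hold for all Lipschitz $\psi$ vanishing at $0$ and $T$.

Consider one kick at $u$ with $b=b(u,T-u)>0$, and put $P=V'(b/2)$. On $(0,u]$ solve

$$\dot\psi=(\coth t+y)\psi,\qquad y=\sqrt{1+\psi^2}-1,\qquad\psi(u)=\sqrt P.$$

Then $\psi=O(t)$ and $\psi^2=V'(y)$. Completing the square with $\psi\coth t$, and using $\coth t\ge1$, we find

$$\int_0^u(\dot\psi^2+\psi^2+\psi^4)\,dt-P\coth u=\int_0^u2y(1+y)\psi^2dt\le\int y\,d(\psi^2)=\frac{Pb}2-V(b/2).$$

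With the mirror construction on $[u,T)$, the right-hand side of (10) is at least $2V(b/2)$.

For several kicks take the pointwise maximum of these functions. Its integral in (10) is at most the sum of the individual integrals, and its value at each kick is at least the individual value. ∎

Letting $T\to\infty$, we get

$$W(u)\ge2V\big([\epsilon-1-\coth u]_+/2\big).\tag{11}$$

Thus $W(u)\to W_\infty$ as $u\to\infty$ for $\epsilon\ge2$, and $W_\infty=4/3$ at $\epsilon=2\sqrt3$.

### B. Firing rate and the second threshold

Start from the state $o$. We define $1-p$ as the probability that the neuron receives the kick and then visits the rest point $x=-1$, all before its next spike.

**Theorem 1.** *For every fixed $\tau>0$, model (2) has a threshold $\epsilon_*(\tau)$ with*

$$\max\{2\sqrt3,\ \epsilon_c+1\}\le\epsilon_*\le\epsilon_c+2\sqrt3-2\tag{12}$$

*and the following properties as $D\to0$.*

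*(i) If $\epsilon<\epsilon_*$, then $\mu(1-p)/\lambda\to1$ and $-D\ln\mu\to\frac43-W(\tau)>0$.*

*(ii) If $\epsilon>\epsilon_*$, then $\mu$ stays bounded away from zero and infinity, whereas $\lambda/(1-p)\to\infty$.*

*In particular, $\epsilon_*/\epsilon_c\to\sqrt3$ as $\tau\to\infty$, and*

$$\lim_{\tau\to\infty}\lim_{D\to0}(-D\ln\mu)=\epsilon-\frac{\epsilon^3}{12}\qquad(2\le\epsilon\le2\sqrt3).\tag{13}$$

*Proof.* If $x$ is a failing path for $(\epsilon,f)$ and $0<r<1$, then $rx$ is a supersolution for $(r\epsilon,rf)$. Hence $W(\tau;r\epsilon)\le r^2W(\tau;\epsilon)$. So there is a unique $\epsilon_*$ with $W(\tau)<4/3$ below it and $W(\tau)>4/3$ above it. Equations (6), (7) and (11) give (12).

Next we show that

$$1-p=e^{-(W(\tau)+o(1))/D}.\tag{14}$$

By weak compactness of inputs and continuity of the spike time, the least action of the event $\{T\ge S\}$ increases to $W(\tau)$ as $S\to\infty$. A failure completed before time $S$ also costs at least $W(\tau)$, since the input can be switched off at $x=-1$. This proves the upper bound.

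For the lower bound, a path of finite action that never fires has $\limsup x\le1$: from a fixed distance above $1$, an input of sufficiently small action cannot prevent a spike. A nearly optimal path can therefore be steered through $x=-1$ at arbitrarily small extra cost, and such a crossing is an open condition. This proves (14).

From any point, an input of arbitrarily small action produces, in bounded time, either a spike or a crossing of $-1$. By compactness and repeated trials, the mean time until one of these occurs is at most $e^{o(1/D)}$. Consequently the mean firing time from $-1$ is asymptotic to $1/\lambda$. Moreover, the mean interval $\bar T$ following the state $o$ is $(1+o(1))(1-p)/\lambda$ plus a term of size at most $e^{o(1/D)}$.

Every state contains a kick at $\tau$, so comparison gives

$$\Pi(o)\,\bar T\le1/\mu\le\bar T.$$

If $W(\tau)<4/3$, then $(1-p)/\lambda$ is exponentially large, and $\Pi(o)\to1$ by Lemma 1 with $k=2$. This proves (i), and (13) follows.

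If $W(\tau)>4/3$, choose $S>\tau$ such that $\{T\ge S\}$ costs more than $4/3$ from $o$. Then

$$\langle T\,\mathbf 1_{T>S}\rangle\le(S+1/\lambda)\,\mathrm{Prob}_o(T\ge S)\to0.\tag{15}$$

Together with (4) and (14), this proves (ii). ∎

### C. Pulses of finite width

A sufficient condition for persistence holds for general pulse shapes. Let each spike produce the force $\epsilon H(t-t_j)$, with $H\ge0$ bounded and integrable on $(0,\infty)$. Let $\epsilon_c$ be the infimum of the amplitudes at which a single spike triggers another without noise. *Then for $\epsilon>2\epsilon_c$ the mean interspike interval remains bounded as $D\to0$.*

Indeed, take $\epsilon_c<\epsilon'<\epsilon/2$. The noise-free solution $x$ with amplitude $\epsilon'$ fires again at some time $S$. The function $\psi=\exp(-\int x\,dt)$ vanishes at $0$ and $S$ and solves $\ddot\psi=(1-\epsilon'H)\psi$, so

$$Q:=\int(\dot\psi^2+\psi^2)\,dt=\epsilon'\int H\psi^2dt.$$

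By (9), the input $rQ\psi^2/\int\psi^4$ with any $r>1$ fires a neuron without feedback. Hence $Q^2/(4\int\psi^4)\ge4/3$. Now apply (10), with $\int H\psi^2$ in place of the sum, to the best multiple of $\psi$. Silence on $(0,S)$ costs at least

$$(\epsilon/\epsilon'-1)^2\,\frac{Q^2}{4\int\psi^4}>\frac43,$$

and earlier pulses only advance the spike. The estimate (15) therefore applies.

## V. Persistent firing above the threshold

We return to δ-kicks and put $\Delta=\epsilon-2\sqrt3$.

**Theorem 2.** *For every $\Delta>0$ there are finite positive numbers $L_\pm$, independent of the delay, such that for each fixed $\tau\ge L_+$, as $D\to0$,*

$$\Pi\big(\lfloor\tau/L_+\rfloor\le N\le\tau/L_-\big)\to1,\qquad\frac1{L_+}-\frac2\tau\le\liminf\mu\le\limsup\mu\le\frac1{L_-}.$$

*As $\Delta\to0$ one can take*

$$L_-=\tfrac12\ln\tfrac1\Delta+O(1),\qquad L_+=\tfrac12\ln\tfrac1\Delta+\ln\ln\tfrac1\Delta+O(1).\tag{16}$$

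*Thus all limit values of $\mu$, with $D\to0$ first and $\tau\to\infty$ second, equal $(2+o(1))/\ln(1/\Delta)$.*

The upper bound will follow from Lemma 1. For the lower bound we show that no collective path removes a spike from a sparse train more cheaply than a new spike can be inserted.

### A. Weighted number of spikes

On the quadrant $u,v>0$ consider the region $\Omega=\{b\ge0\}$ and the measure $\rho=4Ce^{-2(u+v)}du\,dv$. In the coordinates $\zeta=\coth u-1$ and $\zeta'=\coth v-1$, the region is the triangle $\zeta+\zeta'\le\epsilon-2$, and the density is

$$\frac{4C}{(\zeta+2)^2(\zeta'+2)^2}.\tag{17}$$

Integration gives

$$\gamma:=\rho(\Omega)=CA,\qquad A=\frac{\epsilon^2-4-8\ln(\epsilon/2)}{(\epsilon+2)^2}.$$

The factor $A<1$ grows with $\epsilon$, because $\Omega$ does, and equals $0.1207\ldots>1/9$ at $\epsilon=2\sqrt3$. We choose $C=\min\{12,W_\infty/A\}$. Then $C<\epsilon^2$ and $4/3<\gamma<12$. Also $\gamma\le W_\infty$, with equality for small $\Delta$.

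Define $h(u)=\rho(\Omega\cap\{\tilde u\le u\})$ and $g(T)=\gamma-Ce^{-2T}$, and set

$$M(z)=h(u_1)+\sum_{i=2}^Ng(u_i-u_{i-1}).\tag{18}$$

A well-separated spike contributes nearly $\gamma$ to $M$, and a crowded one contributes less.

By inclusion–exclusion,

$$E(u,v):=h(u)+h(v)-g(u+v)=\rho\big(\Omega\cap\{\tilde u\le u,\tilde v\le v\}\big)+\rho\big(\Omega^c\cap\{\tilde u>u,\tilde v>v\}\big).\tag{19}$$

The second term vanishes if $b(u,v)\ge0$, and the first vanishes if $b(u,v)\le0$. Thus $E\ge0$, with equality exactly when $b=0$. Taking $v=0$ shows that $g\le h$.

If $b(u,T-u)\le0$, every point of $\Omega$ with $\tilde u\le u$ has $\tilde v\ge T-u$. Therefore

$$h(u)\le g(T)-g(T-u)\qquad\text{whenever }b(u,T-u)\le0.\tag{20}$$

### B. Action needed to reduce the weighted number

**Lemma 3.** *(a) If $b=b(u,v)\ge0$, then $E(u,v)\le2V(b/2)$.*

*(b) An interspike interval of length $T$ without kicks has $I\ge Ce^{-2T}$.*

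*(c) An interspike interval of length $u+v$ with a single kick at $u$ has $I\ge E(u,v)$.*

*Proof.* (a) Here $E$ is the measure of a triangle with legs $b$, whose hypotenuse lies on that of $\Omega$. The density (17) is convex. When the triangle slides along the hypotenuse, its measure is therefore largest at the two end positions, which are symmetric. So

$$E\le\int_0^b\frac{2Cy\,dy}{(\epsilon-y)^2(y+2)},\qquad\text{while}\qquad2V(b/2)=\int_0^b\frac{y(y+4)}4\,dy.$$

The ratio of the integrands is $8C/[(\epsilon-y)^2(y+2)(y+4)]$. It is convex and less than $1$ at $y=0$. Hence the second integral minus the first, as a function of $b$, first increases and then possibly decreases. It equals $0$ at $b=0$ and $W_\infty-\gamma\ge0$ at $b=\epsilon-2$, so it is nonnegative throughout.

(b) Before any kick, $w=x+\coth t$ starts from zero and obeys $\dot w=f-w(2\coth t-w)$. Put $q=\coth u$ and $\Phi_q(w)=\int_0^w[y(2q-y)]_+dy$. For $t<u$,

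$$\frac d{dt}\Phi_q(w)\le\Phi_q'f-(\Phi_q')^2\le\frac{f^2}4.$$

If $w$ reaches $2q$, it follows that

$$I\ge\tfrac43q^3\ge9(q-1)\ge12\,\frac{q-1}{q+1}=12e^{-2u}.\tag{21}$$

Taking $u=T$ proves (b).

(c) For $b\ge0$, combine (a) with Lemma 2. Otherwise $E\le Ce^{-2(u+v)}$ by (19), and the cases $u=0$ and $v=0$ follow from (b).

In the remaining case put $d=-b>0$ and $q'=\coth v$. Apply the preceding estimate before the kick, and to the reflected path $-x(u+v-t)$ after it. This gives

$$I\ge\Phi_q(w)+\Phi_{q'}(w'),\qquad w+w'=d,$$

where $w=x(u^-)+q$ and $w'=q'-x(u^+)$. By symmetry assume $q\le q'$. If $w\ge2q$ or $w'\ge2q'$, then (21) gives $I\ge E$. So suppose that neither holds.

Outside $\Omega$ the density (17) is at most $C/\epsilon^2<1$. Bounding the area of the second set in (19), we find

$$E\le rd-r^2/2,\qquad r=\min(d,q-1)\le q^2/4.$$

We have $\Phi_q(w)\ge\frac56qw^2$ on $[0,q/2]$, and $\Phi_q(w)\ge\frac5{12}q^2w\ge rw$ on $[q/2,2q]$. Thus $rw-\Phi_q(w)\le3r^2/(10q)$ for all $w\le2q$, and likewise for $q'$. Since $q,q'\ge1$ and $q+q'>\epsilon>3$, we have $1/q+1/q'\le3/2$. Adding the two inequalities gives $I\ge rd-\frac9{20}r^2\ge E$. ∎

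**Lemma 4.** *For every step $z\to z'$, with either treatment of ties,*

$$M(z)-M(z')\le I,\tag{22}$$

*where $I$ is the action on $[0,\min(T,\tau)]$.*

*Proof.* For a gain, Lemma 3(b) gives

$$M(z)-M(z')=h(u_1)-h(u_1-T)-g(T)\le Ce^{-2T}\le I.$$

For $K=N=1$ the state does not change. For $K=N\ge2$ we replace $T$ by $\tau$. This is allowed because the argument for $K\ge2$ uses only the absence of spikes in $(0,T)$. In all remaining cases, substitution into (18) gives

$$M(z)-M(z')=\Lambda-E(u_1',T-u_K),\qquad\Lambda=h(u_1)+\sum_{i=2}^Kg(u_i-u_{i-1})+h(T-u_K)-g(T).\tag{23}$$

It suffices to show that $\Lambda\le I$. For $K=1$ this is Lemma 3(c).

For $K\ge2$, call a kick *strong* if $b(u_i,T-u_i)>0$ and *weak* otherwise. The strong kicks are consecutive, since $b(u,T-u)$ is concave in $u$. If the first kick is weak, then (20) and the concavity of $g$ give

$$h(u_1)+g(u_2-u_1)\le g(u_2)\le h(u_2).$$

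So deleting this kick from the expression $\Lambda$ does not decrease it. The same holds for a weak last kick.

If all kicks are weak, delete all but two. Then $\Lambda\le g(u_2)+h(T-u_2)-g(T)\le0$ by (20).

Otherwise delete all the weak kicks. Concavity and $g\le h$ give

$$g(u_i-u_{i-1})\le h(u_i)+h(T-u_{i-1})-g(T).$$

Hence $\Lambda\le\sum_{\rm strong}E(u_i,T-u_i)$, and this is at most $I$ by Lemmas 3(a) and 2. ∎

Call a step *regular* if $K=1$ and $N\ge2$. With $u=u_1$, $v=T-u_1$ and $u'=u_1'$, Eq. (23) becomes

$$M(z')-M(z)=E(u',v)-E(u,v),\qquad E(u,v)\le I.\tag{24}$$

If both values of $E$ vanish, then $b(u,v)=0$ and $u'=u$. Continuity and compactness therefore give the following property.

(P) *If all values of $E$ in (24) tend to zero along a sequence of blocks of $N$ consecutive regular steps, with $N$ fixed, then the final states of these blocks accumulate only at periodic states (3).*

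### C. Bands free of periodic states

Fix $n\ge2$ and put $L=\tau/n$. From now on, the constants $c$ and the bounds $O(\cdot)$ in terms of $L$ are independent of $n$ and $\tau$, and are uniform for bounded $\epsilon>2\sqrt3$. We assume that $L$ exceeds a sufficiently large constant of the same kind.

Let $F(j)=jg(\tau/j)$ and $F(0)=0$, so that $F'(j)=\gamma-C(1+2\tau/j)e^{-2\tau/j}$. With $\eta=cLe^{-2L}$ and $c$ large, define the bands

$$J_k=[F(k-1)+\eta,\ F(k)-\eta],\qquad2\le k\le n.$$

Since $\gamma-\eta<F'<\gamma$ on $(0,n]$, their widths lie between $\gamma-3\eta$ and $\gamma$. We say that a state is below, in, or above a band according to its value of $M$.

**Lemma 5.** *All states with $N<k$ are below $J_k$, and no periodic state is in $J_k$.*

*Proof.* If $N<k$, concavity of $g$ gives

$$M\le\gamma+F(N-1)\le\gamma+F(k-2)<F(k-1)+\eta.$$

A periodic state with $N\ge2$ has $M=h(u)+(N-1)g(T)$ and $g(T)=h(u)+h(v)\ge h(s)>0$. Put $j=N$ if $u\ge v$ and $j=N-1$ otherwise. With $\sigma=\min(u,v)\le s<1$, we have $|jT-\tau|=\sigma$ and $|M-jg(T)|=h(\sigma)$. Equation (20) then gives

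$$|M-F(j)|\le c_1e^{-2\tau/j},\qquad\text{and also}\qquad M\ge(j-1)h(s).$$

Let $\kappa=1+\gamma/h(s)$. There are three cases.

- If $j\le n$, then $|M-F(j)|<\eta$, so $M$ is outside all bands.
- If $n<j\le\kappa n$, then for large $L$ we have $F'\ge1$ on $(0,\kappa n]$ and $c_1e^{-2\tau/j}\le1$. Hence $M\ge F(n)$.
- If $j>\kappa n$, then $M\ge n\gamma\ge F(n)$. ∎

### D. Frequency of band crossings

Upward and downward crossings of $J_k$ alternate, so they have the same stationary frequency $\nu_k$ per step.

**Lemma 6.** *As $D\to0$, $\nu_k\le e^{-(\gamma-3\eta-o(1))/D}$.*

*Proof.* By (4), it suffices to consider downward crossings that start with $N\le\bar N$. We claim that, for some $m$, a path from such a state with $z_1,\dots,z_m$ all in $J_k$ has action greater than $\gamma$.

Suppose instead that such paths with action at most $\gamma<12$ exist for every $m$. Each has at most eight gains. So $N\le\bar N+8$ along it, and the number of nonregular steps is bounded independently of $m$. Summing (22) and (24) gives

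$$\sum_{\rm regular}\big[E(u,v)+E(u',v)\big]\le3\gamma.$$

As $m\to\infty$, we can therefore select blocks of $\bar N+8$ consecutive regular steps on which this sum tends to zero. By (P), the closed band contains a periodic state, contradicting Lemma 5.

A downward crossing either finishes within $m$ steps or stays in the band for $m$ steps. By Lemma 4 and the claim, both possibilities cost at least $\gamma-3\eta$. Both are determined by the noise on $[0,m\tau]$, because a step longer than $\tau$ ends at $o$, below the band.

The same bound on the action holds on the closure of the set of noise paths that realize either possibility from some state with $N\le\bar N$. Indeed, one can pass to a subsequence with convergent initial states and fixed values of $K$, and our estimates allow ties. Schilder's theorem completes the proof. ∎

### E. Insertion of a spike and the selected density

**Lemma 7.** *From every state with $N=j<n$ there is an input, acting over finitely many steps without ties, that either*

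*(i) has action less than $1$ and produces a loss, or*

*(ii) has action at most $4/3+O(L^2e^{-2L})$ and ends above $J_{j+1}$.*

*Proof.* Both outcomes persist under small changes of the initial state and of the noise path.

*Relaxation.* For $j\ge2$, follow the noise-free orbit, which has no gains. If some step has $T\ge u_2$, an arbitrarily small negative input at the first such step makes $T>u_2$, and (i) holds. Otherwise all steps are regular. By (24) and (P) the orbit accumulates at a periodic state, and it suffices to start from that state. Its period satisfies $T\ge\tau/j\ge L$.

If $u<v$, then $v\ge L/2$, and (6) gives $W(u)\le V(\coth v-1)<1$. Again (i) holds. We may thus assume $v\le s<1$.

*Opening a gap.* We next reach a state with

$$u_1\ge2L-1,\qquad M\ge F(j)-O(Le^{-2L}).\tag{25}$$

These inequalities already hold if $j=1$ or $T\ge2L$. Otherwise put $m=\min(j-1,\lceil L\rceil)$ and $R=\lceil Le^{2L}\rceil$. During round trip $r=1,\dots,R$, postpone the $l$th spike, relative to the periodic train, by

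$$\frac rR\,(2L-T)\Big[1-\frac{l-1}m\Big]_+,\qquad l=1,\dots,j.$$

One interval grows to $2L$, and $m$ intervals shrink. They remain at least $L-1$. This is immediate if $m=\lceil L\rceil$, and for $m=j-1$ their final length is $(jT-2L)/(j-1)\ge L$.

Only $m+1$ steps per round trip differ from the periodic ones. In these steps the kick arrives at a time at least $L-3$, and the latency changes by at most $L/R$. Hence they have $b=O(e^{-2L})$. Such a step is realized by displacing $x$ from the free solution by $-b$, linearly over the unit of time preceding the kick. This costs $O(b^2)$. The total action is $O(LRe^{-4L})=O(L^2e^{-2L})$, and the final state satisfies (25).

*Insertion.* We now produce a gain at time $S=u_1-\ln L$, by following $\dot x=|x^2-1|+\alpha$ from $-\infty$ to $+\infty$. The passage time is $S=2\ln(1/\alpha)+O(1)$, which fixes $\alpha$. The action is

$$\frac43+\frac{\alpha^2S}4=\frac43+O(Se^{-S})=\frac43+O(L^2e^{-2L}).$$

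This step increases $M$ by at least $g(\ln L)+g(S)-\gamma=\gamma-O(L^{-2})$. So afterwards $M>F(j)+1$.

Finally, switch off the input. By Lemma 4, $M$ cannot decrease, so Lemma 5 excludes losses and ties. By (24) and (P), $M$ converges to its value at a periodic state. This value exceeds the lower edge of $J_{j+1}$ and is not in $J_{j+1}$. The orbit is therefore above the band after finitely many steps. ∎

*Proof of Theorem 2.* Cover the compact set $\{N<n\}$ by finitely many neighborhoods $O$, on each of which one input from Lemma 7 works. Let $m_O$ be its number of steps. In case (i), Schilder's theorem and stationarity give

$$\Pi(O)\,e^{-1/D}\le m_O\,\Pi(K\ge2)$$

for small $D$, so $\Pi(O)\to0$ by (5). In case (ii) the path crosses $J_{j+1}$ upward, and

$$\Pi(O)\exp\Big[-\frac{4/3+O(L^2e^{-2L})+o(1)}D\Big]\le m_O\,\nu_{j+1}.$$

With Lemma 6, we conclude that $\Pi(N<n)\to0$ provided $L$ is large and

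$$cL^2e^{-2L}<\gamma-\tfrac43.\tag{26}$$

Choose $L_+$ so that these conditions, and also $\coth L-1<\Delta$, hold for all $L\ge L_+$. Taking $n=\lfloor\tau/L_+\rfloor$ gives the lower bound on $N$; the case $n=1$ is trivial. By (11) we have $W(\tau)>4/3$, so (15) applies. When $N\ge n$, the last $n-1$ intervals sum to at most $\tau$. Hence $\limsup(n-1)\langle T\rangle\le\tau$, which gives the lower bound on $\mu$.

By (6), there is $L_->0$ with $W(L_-)<4/3$, and necessarily $L_-<\tau$. Lemma 1 with $k=\lfloor\tau/L_-\rfloor+1$ gives the upper bound on $N$. When $N<k$, the last $k-1$ intervals sum to at least $\tau$, so $\limsup\mu\le(k-1)/\tau\le1/L_-$.

For small $\Delta$ we have $\gamma=W_\infty=4/3+2\Delta+O(\Delta^2)$. Equations (7) and (26) then yield (16). ∎

## VI. Conclusions

A weakly noisy theta-neuron with delayed δ-kicks has three regimes. Below $\epsilon_c$, spikes are rare and mostly isolated. Between $\epsilon_c$ and $\epsilon_*$, periodic spiking is stable and bursts are exponentially long, but the pauses are longer still. Formula (1) is asymptotically exact in both regimes. Above $\epsilon_*$, firing persists and its rate is limited by the interaction of the stored spikes. For long delays, the selected spacing diverges logarithmically at the threshold, although stable deterministic trains exist there with periods down to $2s\approx1.32$.

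The long-delay threshold obeys an equal-area rule, since

$$W_\infty-\frac43=\int_{-\epsilon/2}^{\epsilon/2}(x^2-1)\,dx.$$

Stable spiking begins when the kick spans the interval of negative drift. Persistent firing begins when it spans a symmetric interval on which the drift averages to zero. For additive δ-kicks in $\dot\theta=a+\cos\theta$, this suggests the condition $\sin(\epsilon_*/2)=a\epsilon_*/2$.

We have not proved this last formula, nor treated the smooth additive feedback of Ref. [9]. The theorems concern model (2), with $D\to0$ taken at fixed delay. For pulses of finite width we proved only that $\epsilon>2\epsilon_c$ suffices for persistence. Whether the logarithmic law also holds when the long-delay limit is taken first remains open.
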